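# ALTERNATIONS CANNOT REPLACE QUANTIFIERS IN QUERY INFERENCE WITH SUCCESSOR, ORDER OR ADDITION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In inductive inference a machine has to find, in the limit, a program for an unknown recursive function (cf. [4]). Taking up an idea of Angluin [1], Gasarch/Smith [11] let the machine put first order questions about the function to a teacher. With plus and times, one block of quantifiers suffices to learn all recursive functions [11]. With plus and less, no amount of quantification does [10]. For such weaker languages one wants to know which syntactic resources turn into learning power.

Kinber/Zeugmann [14] introduced the total number of quantifiers as a second resource, besides the number of quantifier blocks. They announced a hierarchy in the number of quantifiers for a single block and a bounded number of mind changes (Theorem 6). They also showed that a machine making no mind change can give up one block in exchange for convergence in the limit (Theorem 13). Their last result separates three quantifiers in one block from two quantifiers in two blocks (Theorem 15). They considered it hard to generalize, and the possible trade-offs remained undetermined.

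There is good reason to expect trade-offs. Over a linear order, alternation allows one to count up to $k$ with $\log k+O(1)$ quantifiers (cf. [3]). With plus, a single variable can store many numbers of different magnitudes. Nevertheless we prove the following.

**(A)** For the languages $[S]$, $[<]$ and $[S,<]$, where $S$ is the successor, questions with quantifier prefix $q$ allow one to learn in the limit everything that questions with prefix $p$ do if and only if $p$ or its dual is a subsequence of $q$.

**(B)** For these languages, for the base language, and for $[+,<]$, there is for all $k\ge0$ and $c\ge1$ a class that is learnable with $k+1$ existential quantifiers and $c$ mind changes, but that no team of $c$ machines learns with $k$ arbitrarily alternating quantifiers. This holds even if the team only has to be behaviorally correct.

**(C)** For $[<]$, $[S,<]$ and $[+,<]$ we determine all inclusions between the anomaly-free types $Q_d^kEX_c$ of [14], where $1\le d\le k$. The elimination found in [14] turns out to be the only trade-off among blocks, quantifiers and mind changes.

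As a by-product, the team size in Theorem 14 of [14] is optimal for $[S]$, $[<]$, $[S,<]$ and $[+,<]$. For these languages this answers another question raised there.

Later work on query inference dealt with teams and anomalies [8], oracles [18], and further languages [7]. To our knowledge it does not settle (A), (B) or (C). The idea of encoding functions so that questions become useless comes from this work, in particular from [10] and from Gasarch/Lee [9]. Our encodings must in addition remain transparent to slightly stronger questions.

In logic, the diversity of prefixes was established by Keisler/Walkoe [13], and for a single binary relation by Rosen [15]. The paper of He [12] treats non-prenex quantifier structures over finite ordered structures. Such inexpressibility results do not by themselves separate learners. If the weaker questions reveal the halting problem, then the weaker machine learns the whole class anyway. We therefore need structures on which the weaker questions can also be answered effectively.

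## 2. Basic Definitions and Notations

Our notation follows [14]. We fix an acceptable numbering $\varphi$ of the partial recursive functions and identify a function with the sequence of its values. Proper inclusion is written $\subset$, and incomparability is written $\#$.

Questions are prenex sentences interpreted in $\mathbb N$. The base language $\mathfrak L$ has equality, numerals, and a unary function symbol $\mathfrak F$ for the function to be learned. Terms may be nested. By $[S]$, $[<]$, $[+,<]$ etc. we denote the extensions of $\mathfrak L$ by the symbols shown.

**Definition 1** An *inductive inference machine* (IIM) reads the values of $f$. A *query inference machine* (QIM) asks questions about $f$ and receives true answers. Both output programs, the latest one being repeated until a new one appears. A machine $EX_c$-identifies $f$ if its programs converge to a program for $f$ with at most $c$ mind changes. The index $c=*$, which we may omit, imposes no bound and counts as larger than all numbers. A machine $BC$-identifies $f$ if almost all of its programs compute $f$. A team identifies $f$ if some member does.

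Note that a QIM can read the values of $f$ by asking quantifier-free questions.

**Definition 2** A *prefix* is a word over $\{\exists,\forall\}$. A *block* is a maximal run of equal letters. The dual $\bar p$ arises from $p$ by exchanging $\exists$ and $\forall$, and $p^-$ arises by deleting the first block. We write $p\preceq q$ if $p$ is a subsequence of $q$, and $p\sqsubseteq q$ if $p\preceq q$ or $\bar p\preceq q$.

Let $P$ be a nonempty set of prefixes that is closed downward under $\sqsubseteq$. Then $Q_PEX_c[L]$ consists of the classes of recursive functions that are $EX_c$-identified by a QIM asking $L$-questions with prefixes in $P$. The type $Q_PBC[L]_{team}(n)$, for teams of $n$ machines, is defined in the same way. We write $Q_p$ for $P=\{q \mid q\sqsubseteq p\}$, and $Q_d^k$ for the prefixes with at most $d$ blocks and at most $k$ letters. If $d$ or $k$ is omitted, it is unbounded.

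**Definition 3** For structures with distinguished tuples, the relation $(\mathfrak A,\bar a)\Rightarrow_q(\mathfrak B,\bar b)$ is defined by induction on $q$.

- For empty $q$, the tuples satisfy the same quantifier-free formulas.
- For $q=\exists q'$, every move $a\in\mathfrak A$ has an answer $b\in\mathfrak B$ with $(\mathfrak A,\bar aa)\Rightarrow_{q'}(\mathfrak B,\bar bb)$.
- For $q=\forall q'$, every move $b\in\mathfrak B$ has such an answer $a\in\mathfrak A$.

This Ehrenfeucht–Fraïssé relation is reflexive and transitive. It preserves formulas with prefix $q$ from left to right, and it implies $\Rightarrow_{q'}$ for $q'\preceq q$. Moreover, $\mathfrak A\Rightarrow_q\mathfrak B$ iff $\mathfrak B\Rightarrow_{\bar q}\mathfrak A$. We write $\mathfrak A\approx_r\mathfrak B$ if $\mathfrak A\Rightarrow_q\mathfrak B$ for all $q$ with $|q|\le r$.

For relational structures, $\equiv_r$ denotes agreement on all sentences of quantifier rank at most $r$. Words are viewed as linear orders with letter predicates. We use the following standard facts (cf. [16, 19]).

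- On the finite words over a finite alphabet, $\equiv_r$ is decidable and has finitely many classes.
- The relation $\equiv_r$ is compatible with finite and infinite concatenation.
- We have $u^m\equiv_r u^{m+1}$ for $m\ge2^r$.
- A finite linear order with at least $2^r$ elements is $\equiv_r$ to $\omega+\omega^*$.

We also use Presburger's theorem. Every formula in plus and less is effectively equivalent to a Boolean combination of linear inequalities and congruences. In particular, the theory is decidable.

Finally, put $\Gamma_c=\{0,\dots,c\}$.

**Definition 4** We write $(p,L)\rhd(P,L')$ if for every $c\ge1$ there is an *encoding* $\alpha\mapsto f_\alpha$ of the sequences $\alpha\in\Gamma_c^{\mathbb N}$ by total functions such that:

(E1) $f_\alpha$ and $\alpha$ are uniformly computable from each other.

(E2) From $\alpha(0)\dots\alpha(n-1)$ and $\gamma\in\{1,\dots,c\}$ one can compute an $L$-question with a prefix $\sqsubseteq p$ that holds of $f_\alpha$ iff $\alpha(m)=\gamma$ for some $m\ge n$.

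(E3) One algorithm decides, for every oracle $\alpha$, all $L'$-questions about $f_\alpha$ with prefixes in $P$.

All our encodings consist of *segments* numbered $0,1,2,\dots$. For $1\le\gamma\le c$, segment number $cm+\gamma-1$ has *colour* $\gamma$. It is *active* if $\alpha(m)=\gamma$.

## 3. Results

We first reduce the learning problems to the construction of encodings. The class used in (1) extends the one from Theorem 4 of [14], and the diagonalization is in the style of Smith [17].

**Lemma 1** Let $(p,L)\rhd(P,L')$. Then we have:

(1) $Q_pEX_c[L]\setminus Q_PBC[L']_{team}(c)\ne\emptyset$ for all $c\ge1$.

(2) $Q_pEX_0[L]\setminus\bigcup_{b\in\mathbb N}Q_PEX_b[L']\ne\emptyset$.

(3) $EX_{b+1}\setminus Q_PEX_b[L']\ne\emptyset$ for all $b\in\mathbb N$.

*Proof.* By (E1), programs for $\alpha$ and for $f_\alpha$ can be translated into each other. By (E3), an IIM reading $\alpha$ can simulate any QIM of type $(P,L')$ working on $f_\alpha$, without additional mind changes. So the negative assertions need only be proved for IIMs reading $\alpha$.

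(1) If $\alpha\in\Gamma_c^{\mathbb N}$ has only finitely many symbols greater than $i$, let $\sigma_i$ be the shortest initial part of $\alpha$ containing all of them. Consider the least $i$ for which $\sigma_i$ exists. Put $\alpha$ into $V$ if $i=0$, or if $\alpha$ extends $\sigma_i0^e1$ for some $e$ with $\varphi_e=\alpha$. Let $U_c=\{f_\alpha\mid\alpha\in V\}$.

Using (E2), a QIM searches for all the $\sigma_i$ in parallel. If it finds $\sigma_0$, it takes a program for $\sigma_00^\infty$. If it finds $\sigma_i$ with $i>0$ and then reads $\sigma_i0^e1$, it takes $e$. It outputs the translated program unless it has already output one for a smaller $i$. There are at most $c+1$ outputs, and on $U_c$ the last one is correct.

For the negative part we may assume that an IIM outputs a program on every string. We prove the following by induction on $i\le c$.

*If $\sigma$ is empty or ends in a symbol greater than $i$, then any $i$ IIMs all fail on some $\alpha\in V\cap\sigma\Gamma_i^{\mathbb N}$.*

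For $i=0$ take $\sigma0^\infty$. For $i>0$ use the Recursion Theorem to define $\varphi_e$ as the union of strings $\tau_0=\sigma0^e1,\tau_1,\dots$. The stages consider the $i$ machines cyclically. Let $M$ be the machine of stage $s$. Search for a string $\rho\in\tau_s\,i\,\Gamma_i^*$ such that $\varphi_{M(\rho)}(|\rho|)$ converges. Obtain $\tau_{s+1}$ by appending to $\rho$ a symbol from $\{0,1\}$ different from this value.

*Case 1: All stages end.* Then $\varphi_e$ contains $i$ infinitely often and its $\sigma_i$ equals $\sigma$. Hence $\varphi_e\in V$, and every machine errs on it infinitely often.

*Case 2: Stage $s$ does not end.* Then $M$ identifies no sequence in $\tau_s\,i\,\Gamma_i^{\mathbb N}$. Apply the induction hypothesis to the string $\tau_s\,i$ and the other $i-1$ machines.

Taking $i=c$ and $\sigma$ empty gives (1).

(2), (3) Let $c=1$. By (E2), the functions $f_\alpha$ for which $\alpha$ has finitely many ones are learnable without mind changes. Those for which $\alpha$ has at most $b+1$ ones form a class in $EX_{b+1}$. An IIM for the latter sequences can be forced to make $b+1$ mind changes: feed it zeros until its program is correct for the current string followed by $0^\infty$, then feed it a one, and repeat. q.e.d.

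Next we construct finite structures that one given prefix $p=p_1\dots p_h$, $h\ge1$, can tell apart. We need words that absorb any insertion.

**Lemma 2** There is a computable sequence of nonempty words $w_r$ over $\{1,\dots,h\}$ such that $w_ruw_r\equiv_r w_r$ for all $u\in\{1,\dots,h\}^*$, and $w_s\equiv_r w_r$ for all $s\ge r$.

*Proof.* Let $z_r$ be a concatenation of representatives of all $\equiv_r$-classes. Put $w_0=1$ and $w_r=w_{r-1}z_rw_{r-1}$. Write $w=w_r$ and calculate modulo $\equiv_r$. Since $w$ has a factor equivalent to $wuw$, there are words $x,y$ with $w=xwuwy$. Iterating gives
$$w=x^mw(uwy)^m=(xwu)^mwy^m .$$
For $m\ge2^r$ this yields $xw=w$ and $wy=w$. Hence $wuw=xwuwy=w$. In particular $w_{r+1}\equiv_r w_r$, and the second assertion follows. q.e.d.

We consider finite trees with ordered children. Each leaf is marked $\exists$ or $\forall$. Each inner node is either *wide* or *narrow*, and a narrow node has exactly $h$ children. Nesting wide nodes is the usual device for separating numbers of blocks (cf. [5, 12]). The narrow nodes will count the quantifiers inside a block.

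A *slice* is a possibly empty set of nodes that is closed under parents, contains at most one child of each wide node, and omits at least one child of each narrow node.

The *address* of a node describes the path leading to it from the root. It records the number of the child taken at each narrow node, and the symbol $0$ at each wide node. A slice $x$ has at most one node with address $a$, which we denote by $x[a]$.

We regard a tree as the structure whose *elements are its slices*. For each address $a$ it has the following relations:

- $x[a]$ exists;
- $x[a]$ is a leaf with a given mark;
- $x[a]$ and $y[a]$ exist, and $x[a]$ is not to the right of $y[a]$.

Given trees $C_0,\dots,C_h$ and a word $u=u_1\dots u_n$ over $\{0,\dots,h\}$, let $[u]$ be the tree with a wide root and the subtrees $C_{u_1},\dots,C_{u_n}$. Strategies compose by the following rules. In the first two we assume that corresponding distinguished slices are both empty or both nonempty.

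(C1) Let two roots be of the same kind and have equally many children. If $\Rightarrow_q$ holds between corresponding subtrees, with the distinguished slices restricted to them, then it holds between the trees.

(C2) The same is true of two wide roots whose lists of children are cut into equally many consecutive pieces, each piece being given a wide root of its own.

(C3) If $u\equiv_r v$, then $[u]\approx_r[v]$.

For (C1), answer in every subtree separately. Emptiness is a quantifier-free property, so the answer enters the same children as the move and is again a slice. For (C2), answer in the one piece that the move enters. For (C3), choose the child according to the game on words, and copy the move inside it. In all three cases a slice that enters no child is answered by itself.

For each $r$ we now define trees $T_j^\exists(r)$ and $T_j^\forall(r)$, for $j=h+1,h,\dots,1$. We omit $r$ when it is fixed. The tree $T_{h+1}^\kappa$ is a leaf marked $\kappa$. Let $j\le h$ and $\kappa=p_j$.

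- If $p_j$ is the last letter of its block, put $C_0=T_{j+1}^\kappa$ and $C_1=\dots=C_h=T_{j+1}^{\bar\kappa}$.
- Otherwise $C_0$ has a narrow root with $h$ copies of $T_{j+1}^\kappa$, and $C_i$ arises from $C_0$ by replacing the $i$-th copy by $T_{j+1}^{\bar\kappa}$.

In both cases set
$$T_j^\kappa=[w_r0w_r],\qquad T_j^{\bar\kappa}=[w_r].$$
By Lemma 2, (C1) and (C3), for either mark $\kappa$ we have
$$T_j^\kappa(s)\approx_r T_j^\kappa(r)\quad\text{whenever } s\ge r. \tag{I}$$

**Lemma 3** There is a sentence $\theta_p$ with prefix $p$ that, for all $r$, is true in $T_1^\exists(r)$ and false in $T_1^\forall(r)$. It uses only the unary relations and the relations $x[a]=y[a]$.

*Proof.* Consider a block of $p$ that begins at position $j$ and consists of $k$ letters $\kappa$. Its *start nodes* are the roots of the copies of $T_j^\exists$ and $T_j^\forall$. We say that they *belong to* $\exists$ and to $\forall$, respectively. The leaves count as the start nodes of a fictitious block after the last one.

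A *certificate* at a start node $v$ of this block contains the path from the root to $v$. From $v$ down to the start nodes of the next block, it contains exactly one child of each of its wide nodes and all children of each of its narrow nodes. The start nodes so reached are its *ends*. The definition of the trees gives two facts.

- If $v$ belongs to $\kappa$, then some certificate at $v$ has all its ends belonging to $\kappa$. (Always choose $C_0$.)
- If $v$ belongs to $\bar\kappa$, then every certificate at $v$ has an end belonging to $\bar\kappa$.

Every certificate is a union of $k$ nonempty slices. Indeed, for $1\le i\le k$ take the path to $v$ together with those nodes of the certificate that are reached from $v$ without entering the $i$-th child of a narrow node. This is a slice. A path from $v$ to an end passes only $k-1$ narrow nodes, so it avoids some $i\le k$.

Let $p$ have $d$ blocks. Let $\delta_t$ say that the variables of block $t$ are nonempty slices whose union is a certificate. This certificate must be at the root if $t=1$, and at an end of the preceding certificate if $t>1$. Let $\eta$ say that all ends of the last certificate are marked $p_h$. These conditions depend only on the occupied addresses, on coincidences of nodes, and on marks. They are therefore expressed by quantifier-free formulas independent of $r$.

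Put $\mu_{d+1}=\eta$ if $p_h=\exists$, and $\mu_{d+1}=\neg\eta$ otherwise. Put $\mu_t=\delta_t\wedge\mu_{t+1}$ if block $t$ is existential, and $\mu_t=\delta_t\to\mu_{t+1}$ if it is universal. Let $\theta_p$ be $\mu_1$ under the prefix $p$.

In the evaluation game on $T_1^\kappa$, player $\kappa$ always chooses a start node belonging to him and a certificate all of whose ends belong to him. By the two facts this is always possible, and it wins. q.e.d.

**Lemma 4** If $|q|\le r$ and $p_j\dots p_h\not\preceq q$, then $T_j^\exists(r)\Rightarrow_qT_j^\forall(r)$.

*Proof.* We use downward induction on $j$. For $j=h+1$ there is no such $q$. Let $j\le h$, $w=w_r$ and $p'=p_{j+1}\dots p_h$. By duality we may assume $p_j=\exists$. We show $[w0w]\Rightarrow_q[w]$ by a second induction, on $|q|$. For empty $q$ there is nothing to prove.

*Case 1: $q=\exists q'$.* Then $p'\not\preceq q'$. Let $x$ be a slice of $[w0w]$. We first find $i\ge1$ and a slice $y$ such that
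$$([w0w],x)\Rightarrow_{q'}([wiw],y).$$

Suppose that $p_j$ is not the last letter of its block. Then $x$ omits some child of the root of $C_0$, say the $i$-th. We have $T_{j+1}^\exists\Rightarrow_{q'}T_{j+1}^\forall$ by the first induction. So by (C1) we may exchange this subtree and keep $y=x$.

Suppose that $p_j$ is the last letter of its block. The word $p'$ is nonempty and begins with $\forall$, so even $p'\not\preceq\exists q'$. Hence $C_0\Rightarrow_{\exists q'}C_1$. Take $i=1$, answer the part of $x$ inside $C_0$ accordingly, keep the rest of $x$, and apply (C1).

Now $[wiw]\approx_r[w]$ by Lemma 2 and (C3). Thus $y$ has an answer $z$ in $[w]$, and by transitivity $z$ answers $x$.

*Case 2: $q=\forall q'$.* The second induction gives $[w0w]\Rightarrow_{q'}[w]$. Since $ww\equiv_r w$, it suffices to prove $[w\,w0w\,w]\Rightarrow_q[ww]$.

A slice $y$ of $[ww]$ enters at most one of the two copies of $w$. Answer by the same slice $x$ in the first or last copy of $w$, respectively. By (C2) and (C3),
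$$([w\,w0w\,w],x)\Rightarrow_{q'}([www],x)\Rightarrow_{q'}([ww],y).$$
The second step merges two adjacent copies of $w$ that $x$ does not enter. q.e.d.

We now turn these trees into functions.

**Theorem 5** Let $p$ be a nonempty prefix and $P=\{q\mid p\not\sqsubseteq q\}$. Then
$$(p,[S])\rhd(P,[S,<])\quad\text{and}\quad(p,[<])\rhd(P,[S,<]).$$

*Proof.* We may assume that $p$ begins with $\exists$. Segment $n$ represents $T_1^\exists(n)$ if it is active, and $T_1^\forall(n)$ otherwise.

Let $a_1,\dots,a_m$ be the addresses, with $a_1$ that of the root. Write $x\le_l y$ if $x[a_l]$ does not exist, or if both nodes exist and $x[a_l]$ is not to the right of $y[a_l]$. This is a total preorder. Comparing $\le_1,\dots,\le_m$ lexicographically orders the slices linearly.

A segment has *cells* $(x,l,s)$, where $x$ is a slice, $1\le l\le m$ and $s\in\{-,0,+\}$. We identify $(x,l,0)$ with $(y,l,0)$ if $x$ and $y$ are equivalent under $\le_l$. The cells are ordered first by $l$, then by $\le_l$, then by $s$ in the order $-,0,+$, and finally, for $s\ne0$, by the order of slices.

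The *label* $\lambda(x)\in\{1,\dots,b\}$ records the colour of the segment and the unary relations true of $x$. Here $b$ depends only on $p$ and $c$.

Starting at $b+1$, and proceeding in the order of segments and cells, give each cell of segment $n$ an interval of $2n+3$ numbers. Identify the cell with the midpoint of its interval. The function $f_\alpha$ maps
$$(x,1,-)\mapsto(x,1,+)\mapsto(x,2,-)\mapsto\dots\mapsto(x,m,+)\mapsto\lambda(x).$$
It maps the number $(x,l,-)+1$ to $(x,l,0)$, and all other numbers to $0$. We call $(x,1,-)$ the *head* of $x$.

*(E2).* A number $z$ is a head with label $\lambda$ iff $\mathfrak F^{2m}(z)=\lambda$. Write $z_l^-=\mathfrak F^{2l-2}(z)$ and $z_l^+=\mathfrak F^{2l-1}(z)$. For heads $y,z$, each of the formulas
$$\mathfrak F(Sy_l^-)=\mathfrak F(Sz_l^-)\qquad\text{and}\qquad y_l^-<z_l^+\wedge z_l^-<y_l^+$$
says that their slices lie in the same segment and are equivalent under $\le_l$. So the matrix of $\theta_p$ has a quantifier-free translation into $[S]$, and another into $[<]$.

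Add to each $\delta_t$ that its variables are heads in the segment of the first variable $x_1$. Add to $\delta_1$ that $x_1$ has colour $\gamma$ and differs from the finitely many numbers preceding segment $cn$. By Lemma 3 we obtain the required question.

*(E1).* Clearly $f_\alpha$ is computable from $\alpha$. Conversely, suppose the beginning of a segment is known. The heads of its nonempty slices run from the fourth cell up to, but excluding, the next cell with value $0$. Evaluating $\theta_p$ on them tells whether the segment is active, and hence where it ends.

*(E3).* Let $\psi$ be an $[S,<]$-question with prefix $q\in P$. Express $S$ and the numerals by means of $<$, and replace $\mathfrak F$ by its graph. Let $r\ge|q|$ bound the quantifier rank of the resulting relational sentence. Call the segments $n\ge2^r$ *late*. We change the structure three times without changing the truth value of $\psi$.

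First, for consecutive cells $z<z'$, call the numbers strictly between $z+1$ and $z'$ a *gap*. The function $f_\alpha$ vanishes on a gap and takes no value in it. A gap in front of a late cell has at least $2^r$ elements. Replacing all these gaps by $\omega+\omega^*$ therefore preserves $\equiv_r$. The new structure consists of an initial part $I$ of type $\omega$, followed by one copy of $\mathbb Z$ around each late cell.

Second, replace the tree $T$ of every late segment by $T'=T_1^\forall(r)$. Since $p\not\preceq q$ and $p\not\preceq\bar q$, Lemma 4 and (I) give $T\Rightarrow_qT'$ and $T'\Rightarrow_qT$. We lift these strategies. A move in $I$ is copied. Any other move lies at an integer offset from a cell $(x,l,s)$. Answer $x$ in the game for that segment, and keep $l$, $s$ and the offset.

The symbol $S$ only changes the offset. The symbol $\mathfrak F$ leads to a cell of the same slice, or to the same element of $I$ on both sides. Order and equality of cells within a segment are quantifier-free in their slices. Hence the lifted strategies preserve all quantifier-free $[S,<]$-formulas, and $\Rightarrow_q$ holds in both directions.

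Third, shrink every infinite gap to $2^r$ elements. We obtain a function on $\mathbb N$ whose late segments repeat with period $c$, up to translation. Its graph has a Presburger definition, which can be computed from the first $2^r$ segments. Thus $\psi$ can be decided. q.e.d.

In the base language, plain counting separates the numbers of quantifiers.

**Theorem 6** For all $k\ge0$ we have $(\exists^{k+1},\mathfrak L)\rhd(\{q\mid |q|\le k\},\mathfrak L)$.

*Proof.* Let $f_\alpha$ vanish on $\{0,\dots,c\}$. Each segment consists of $k+3$ further numbers. The first is its *centre* and is mapped to the colour. The next $k+1$ numbers (if the segment is active) or the next $k$ numbers (if it is not) are mapped to the centre. The rest are mapped to $0$.

Property (E1) is clear. For (E2), ask for distinct $x_0,\dots,x_k$ outside the first $cn$ segments with $\mathfrak F(x_0)=\dots=\mathfrak F(x_k)$ and $\mathfrak F(\mathfrak F(x_0))=\gamma$.

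For (E3), let $\psi$ have at most $k$ quantifiers. Call the segments beyond its numerals late, and make them all inactive. This preserves $\psi$. Indeed, copy all moves on centres and outside the late segments. Respecting equalities, answer a preimage of a late centre by a preimage of the same centre, and a late number with value $0$ by another such number. At least $k$ choices of each kind exist on both sides. The modified function has a Presburger definition, so $\psi$ can be decided. q.e.d.

For plus we need a different construction, because sums can store tuples of cells. We work with the rapidly growing numbers
$$D_i=(i+c+2)!\,.$$

Let $\mathfrak J$ be a structure on $\mathbb N$ whose signature contains the usual order. We call its elements *indices*. A *mixed formula* has number variables and index variables. Its atoms are the atoms of $\mathfrak J$, together with linear inequalities and congruences in the number variables and the terms $D_i$, where $i$ is an index variable. Its *index rank* is the nesting depth of its index quantifiers.

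The next lemma is a version of the collapse to active domain quantifiers known from database theory (cf. [2]). It is proved with Cooper's test points [6]. What matters here is that its bound does not depend on the number or the size of the atoms.

**Lemma 7** Let $\chi$ be a mixed sentence consisting of $s$ number quantifiers followed by a formula of index rank at most $t$ without number quantifiers. One can compute an equivalent sentence $\chi^\circ$ about $\mathfrak J$, with numerals, of quantifier rank at most $2^st$.

Suppose in addition that the number quantifiers form $d$ blocks and that, in negation normal form, all index quantifiers are of the same kind as the last block. Then $\chi^\circ$ has a prenex form with at most $d$ blocks.

*Proof.* Consider the innermost number quantifier, by duality $\exists y\,\xi$. Let $m\ge1$ be a common multiple of the moduli in $\xi$. Fix the other number variables, and suppose that $y$ is the least solution of $\xi$.

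Either $y<m$, or $y-m$ is not a solution. In the second case some inequality $ay\le\ell$ of $\xi$, with $a\ne0$ and $\ell$ free of $y$, has different truth values at $y-m$ and at $y$, for some values of the at most $t$ index variables in $\ell$. Then $|ay-\ell|\le|a|m$.

So in both cases $y=(\ell+e)/a$ for one of finitely many computable triples $(a,\ell,e)$. After changing signs we may take $a>0$. Consequently $\exists y\,\xi$ is equivalent to
$$\bigvee_{(a,\ell,e)}\exists i_1\dots\exists i_t\,\bigl[\ell+e\ge0\ \wedge\ \ell+e\equiv0\ (\mathrm{mod}\ a)\ \wedge\ \xi((\ell+e)/a)\bigr],$$
where the index variables of $\ell$ have been renamed to fresh variables $i_1,\dots,i_t$. Denominators are cleared by multiplying atoms and moduli by $a$. The index rank at most doubles, and the new quantifiers are of the same kind as the eliminated one.

After $s$ such steps, each arithmetical atom concerns an expression $e+\sum_\nu c_\nu D_{i_\nu}$. Let $C$ bound all the sums $|e|+\sum_\nu|c_\nu|$. Choose $i_0$ such that, for $i\ge i_0$, the number $D_i$ is divisible by all moduli and exceeds $CD_{i-1}$. The truth value of an atom then depends only on the order pattern of its indices and on the values of those below $i_0$. Replace it by the corresponding quantifier-free formula. q.e.d.

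**Theorem 8** For all $k\ge0$ we have $(\exists^{k+1},[+])\rhd(\{q\mid |q|\le k\},[+,<])$.

*Proof.* Each segment will be a long path whose steps are unlocked by $k+1$ keys in turn. A term that holds all the keys can walk the whole path. A formula with $k$ variables will see only boundedly many steps, however long its terms are.

Put
$$K=k+1,\qquad b=2k^2+k,\qquad \rho=2^{k+2b+4},\qquad R=2^\rho .$$
Cut the sequence $D_0,D_1,\dots$ into consecutive segments. A segment consists of *keys* $a_0,\dots,a_k$ followed by *stations* $t_1,\dots,t_\ell$. Here $\ell=K(R+1)$ if the segment is active, and $\ell=KR$ otherwise. Put $t_0=a_0$. For $0\le j<\ell$, call the number $t_j+a_{j\bmod K}$ the $j$-th *step* of the segment.

The function $f_\alpha$ maps each key to the colour of its segment, the $j$-th step to $t_{j+1}$, and everything else to $0$. This is well defined, because the numbers $D_i$ and $D_i+D_j$ with $i\le j$ are pairwise distinct.

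*(E1).* A segment is active iff $f_\alpha(t_{KR}+a_0)\ne0$. So the segments can be decoded one after another.

*(E2).* Define terms $u_0=x_0$ and $u_{j+1}=\mathfrak F(u_j+x_{j\bmod K})$. Ask
$$\exists x_0\dots\exists x_k\Bigl[\bigwedge_{i\le k}\mathfrak F(x_i)=\gamma\ \wedge\bigwedge_{j=1}^{KR+1}u_j\ne0\Bigr],$$
adding to the matrix that $x_0$ differs from the keys of the first $cn$ segments. The $x_i$ must be keys. The condition $u_1\ne0$ forces $x_0$ to be the key $a_0$ of some segment. By induction, $u_j\ne0$ then forces $u_j$ to be the station $t_j$ of this segment. So the segment is active. Conversely, the keys of an active segment of colour $\gamma$ with number at least $cn$ satisfy the matrix.

For (E3) we need the following.

**Claim.** *From a quantifier-free $[+,<]$-formula $\phi(x_1,\dots,x_k)$ one can compute $n_0$ such that, for all $\alpha$ and $\bar x$, the evaluation of $\phi(\bar x)$ applies $f_\alpha$ to at most $b$ keys and steps outside the first $n_0$ segments.*

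We determine $n_0$ in the course of the proof. Call everything outside the first $n_0$ segments *late*, and let $E$ be the largest $D_i$ that is not late.

List the occurrences of $\mathfrak F$ in $\phi$, inner ones first. The argument of each occurrence is a fixed integer combination of $1$, the variables, and the values of earlier occurrences. Let $y_1,\dots,y_m$ be the distinct late keys and steps that occur as arguments, in order of first occurrence. On every argument other than a late step, $f_\alpha$ has a value of at most $E$. Hence
$$y_j-\sum_{l<j,\ y_l\text{ a step}}c_{jl}\,f_\alpha(y_l)\;=\;\lambda_j\cdot\bar x+e_j,\qquad |e_j|\le CE. \tag{II}$$
Here $m$, the integers $c_{jl}$, and the entries of $\lambda_j\in\mathbb Z^k$ are bounded by a number $C$ computable from $\phi$ alone. Let $z_j$ be the left side of (II), read as a *formal* integer combination of the late $D_i$.

Any $k+1$ of the vectors $\lambda_j$ satisfy a nontrivial integer relation with computably bounded coefficients. Form the same combination of the $z_j$. For some $C'\ge1$ computable from $\phi$, its coefficients have absolute sum at most $C'$, and by (II) its numerical value is at most $C'E$ in absolute value.

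Take $n_0=2C'$. Then every late $D_i$ exceeds $2C'D_{i-1}$. If the combination were formally nonzero with highest term $D_i$, its absolute value would be at least
$$D_i-C'D_{i-1}>C'D_{i-1}\ge C'E .$$
So it vanishes formally. Thus the $z_j$ span a rational vector space of dimension at most $k$. We draw two conclusions.

First, each $y_j$ involves exactly one key, whereas the subtracted values are stations. Projecting onto the coordinates of the keys shows that the $y_j$ together involve at most $k$ different keys. In particular, at most $k$ of them are keys, at most $k$ are $0$-th steps, and they include no $k+1$ consecutive steps of one segment.

Second, suppose that $y_j$ is the $\nu$-th step of a segment, $\nu\ge1$, and that the preceding step is not among $y_1,\dots,y_m$. Then the station $t_\nu$ has coefficient $1$ in $z_j$ and coefficient $0$ in all other $z_l$. The $z_j$ of this kind are linearly independent, so there are at most $k$ of them.

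The steps among the $y_j$ therefore form at most $2k$ runs of consecutive steps, each of length at most $k$. Hence $m\le2k^2+k$, and the Claim is proved.

*(E3).* Let $\psi$ be a question with $k$ quantifiers and matrix $\phi$. Compute $n_0$, and obtain the first $n_0$ segments from the oracle.

Let $\mathfrak J$ be the infinite word whose $i$-th letter records whether $D_i$ is a key or a station, its subscript within the segment modulo $K$, and its colour. The relation $f_\alpha(y)=v$ is expressed by a mixed formula $G(y,v)$ of index rank $4$ without number quantifiers. Indeed, a step and its value have the form $y=D_i+D_j$ and $v=D_{i'}$. Here $i$ carries a station or a key $a_0$, the index $j$ carries the nearest suitable key at or before $i$, and $i'$ carries the next station of the same segment. One further nested quantifier expresses these conditions. The keys are recognized by their letters, and the case $v=0$ is obtained by negation.

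Take new number variables $y_1,v_1,\dots,y_b,v_b$. Let $g$ be the function that agrees with $f_\alpha$ on the keys and steps of the first $n_0$ segments, maps any other $y_l$ to $v_l$ (for the least such $l$), and vanishes elsewhere. Consider the two statements

- $\phi^*$: "$\phi(\bar x)$ holds when $\mathfrak F$ is read as $g$";
- $H$: "$y$ is an argument of $\mathfrak F$ in this evaluation, and $g(y)=v$".

By Presburger's theorem both are Boolean combinations of inequalities and congruences. For $f_\alpha$ we have
$$\phi(\bar x)\iff\exists\bar y\,\exists\bar v\,\forall y\,\forall v\,[\phi^*\wedge(H\to G(y,v))].$$
From left to right, use the at most $b$ arguments given by the Claim together with their values, padded with pairs $(0,0)$. From right to left, induction on subterms shows that the evaluations with $g$ and with $f_\alpha$ coincide.

Thus $\psi$ is equivalent to a mixed sentence with $k+2b+2$ number quantifiers and index rank $4$. Lemma 7 turns it into a sentence $\psi^\circ$ about $\mathfrak J$ of quantifier rank at most $\rho$.

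In $\mathfrak J$, the inactive and active segments of a given colour are words $wu^R$ and $wu^{R+1}$, and these are $\equiv_\rho$. So we may make all segments beyond the numerals of $\psi^\circ$ inactive without changing its truth value. The resulting word is ultimately periodic and is known from finitely many values of $\alpha$. Hence $\psi^\circ$, and with it $\psi$, can be decided. q.e.d.

To complete the picture for $[+,<]$, we transfer the alternating case of Theorem 5.

**Theorem 9** Let $d\ge1$, let $p$ be an alternating prefix of length $d+1$, and let $P$ consist of the prefixes with at most $d$ blocks. Then $(p,[<])\rhd(P,[+,<])$.

*Proof.* Let $f_\alpha$ be the encoding of Theorem 5. Put $g_\alpha(D_i)=D_{f_\alpha(i)}$, and let $g_\alpha$ vanish elsewhere. Property (E1) is inherited. For (E2), replace each numeral $j$ by $D_j$ and relativize the quantifiers to $\mathfrak F(x)\ne0$. This keeps the prefix.

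For (E3), let $\mathfrak J=(\mathbb N,S,<,f_\alpha)$. The relation $g_\alpha(y)=v$ has the existential definition
$$\exists i\,\exists j\,\bigl[(y=D_i\wedge v=D_j\wedge f_\alpha(i)=j)\ \vee\ \bigl(v=0\wedge(y<D_0\vee(j=Si\wedge D_i<y<D_j))\bigr)\bigr].$$
By naming the arguments and values of all occurrences of $\mathfrak F$, we can write any quantifier-free formula about $g_\alpha$ as a purely existential mixed formula. Applying this to its negation, we can also write it as a purely universal one.

Given a question with at most $d$ blocks, choose for its matrix the version that matches the last block. Lemma 7 yields an equivalent $[S,<]$-question about $f_\alpha$ with at most $d$ blocks. Its prefix $q$ satisfies $p\not\sqsubseteq q$, so it is decided by the algorithm of Theorem 5. q.e.d.

Lemma 1 and Theorems 5, 6, 8 and 9 now give the following.

**Corollary 10** Let $k,d\ge0$ and $c\ge1$.

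(1) For $L\in\{\mathfrak L,[S],[<],[S,<],[+,<]\}$ we have
$$Q_1^{k+1}EX_c[L]\setminus Q^kBC[L]_{team}(c)\ne\emptyset .$$

(2) For $L\in\{[S],[<],[S,<],[+,<]\}$ we have
$$Q_{d+1}^{d+1}EX_c[L]\setminus Q_dBC[L]_{team}(c)\ne\emptyset .$$

Part (1) extends Theorem 15 of [14] to all $k$. Part (2), whose case $d=0$ is the case $k=0$ of (1), shows that the $c+1$ machines in Theorem 14 of [14] are needed for these languages.

It remains to determine all inclusions.

**Theorem 11** Let $L\in\{[<],[S,<]\}$, let $p,q$ be nonempty prefixes, and let $c,c'\in\mathbb N\cup\{*\}$. Then $Q_pEX_c[L]\subseteq Q_qEX_{c'}[L]$ if and only if

(a) $p\sqsubseteq q$ and $c\le c'$, or

(b) $c=0$, $c'=*$ and $p^-\sqsubseteq q$.

The same holds for $L=[S]$ whenever $(c,c')\ne(0,*)$.

*Proof.* Condition (a) is clearly sufficient. That (b) is sufficient is the argument of [14], Theorem 13. Substituting all tuples of numerals for the first block of a question yields its answer in the limit. The single output of the original machine depends on only finitely many answers, so the simulation converges to it.

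Now suppose that the inclusion holds. Lemma 1(3), together with Theorem 5 for any prefix longer than $q$, gives $c\le c'$. Suppose further that $p\not\sqsubseteq q$. By Theorem 5, Lemma 1(1) excludes $c\ge1$, and Lemma 1(2) excludes finite $c'$. So $(c,c')=(0,*)$. This settles $[S]$.

For the other two languages, assume that $p^-\not\sqsubseteq q$. Let $p'$ be that one of $p^-$ and its dual which begins with $\exists$. Take the encoding of $0$-$1$ sequences that Theorem 5 gives for $p'$. In the question of (E2), replace the condition that $x_1$ lies beyond the first segments by $z<x_1$. Negate it and put $\exists z$ in front. The resulting question says that $\alpha$ has only finitely many ones. Its prefix is $\exists\overline{p'}\sqsubseteq p$.

With this question, the machine for the class $U_1$ of Lemma 1 knows in advance whether to follow $i=0$ or $i=1$. Hence $U_1\in Q_pEX_0[L]\setminus Q_qBC[L]$, a contradiction. q.e.d.

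**Theorem 12** Let $L\in\{[<],[S,<],[+,<]\}$, let $1\le d\le k$ and $1\le d'\le k'$, and let $c,c'\in\mathbb N\cup\{*\}$. Then $Q_d^kEX_c[L]\subseteq Q_{d'}^{k'}EX_{c'}[L]$ if and only if

(a) $d\le d'$, $k\le k'$ and $c\le c'$, or

(b) $c=0$, $c'=*$, and either $d=1$, or both $d-1\le d'$ and $k-1\le k'$.

*Proof.* Sufficiency follows as before. Deleting the first block saves one block and at least one quantifier, and for $d=1$ it leaves no quantifier at all.

Suppose that the inclusion holds. Lemma 1(3), with Theorem 5 or 8, gives $c\le c'$. If $k>k'$, use the prefix $\exists^k$ and Theorem 5 or 8. If $d>d'$, use an alternating prefix of length $d$ and Theorem 5 or 9. In either case Lemma 1 forces $(c,c')=(0,*)$.

So let $(c,c')=(0,*)$ and $d\ge2$. The last argument in the proof of Theorem 11 also applies to the encodings of Theorems 8 and 9, since there too the first variable of the question lies in the active segment found. If $k-1>k'$, apply it to $p'=\exists^{k-1}$. If $d-1>d'$, apply it to the alternating prefix $p'$ of length $d-1$ that begins with $\exists$. In both cases $\exists\overline{p'}$ has at most $d$ blocks and at most $k$ letters, which contradicts the inclusion. Hence (b) holds. q.e.d.

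## 4. CONCLUSIONS

With successor, with order, and with plus and less, the number of quantifiers and the number of blocks are independent resources for learning in the limit. Arbitrary alternation does not make up for one missing quantifier, and arbitrarily many quantifiers do not make up for one missing block. With successor or order, the learning power even determines the prefix up to duality.

Three questions are not settled here.

1. For $[+,<]$ we have classified the types by blocks and quantifiers, but not by individual prefixes. Since a sum can store several keys, further trade-offs between prefixes are conceivable.
2. For $[S]$ we do not know whether Theorem 11 extends to $(c,c')=(0,*)$.
3. All our separating classes consist of functions with unbounded range. The proofs give no classification for zero-one valued functions.

## SUMMARY

Throughout, $L\in\{[S],[<],[S,<],[+,<]\}$.

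Number of quantifiers
$$Q^1EX[L]\subset Q^2EX[L]\subset\dots\subset Q^kEX[L]\subset Q^{k+1}EX[L]\subset\dots$$

Quantifiers against blocks
$$Q_1^{k+1}EX[L]\ \#\ Q_d^kEX[L]\qquad(2\le d\le k)$$

Prefixes, for $L\ne[+,<]$ and nonempty $p,q$
$$Q_pEX[L]\subseteq Q_qEX[L]\iff p\sqsubseteq q$$

Teams, for $c\ge1$ (the inclusion is due to [14])
$$Q_{d+1}EX_c[L]\subseteq Q_dEX[L]_{team}(n)\iff n\ge c+1$$

## REFERENCES

[1] Angluin, D., Queries and concept learning. *Machine Learning 2 (1988), 319–342.*

[2] Benedikt, M., and L. Libkin, Relational queries over interpreted structures. *Journal of the ACM 47 (2000), 644–680.*

[3] Carmosino, M., Fagin, R., Immerman, N., Kolaitis, P., Lenchner, J., and R. Sengupta, On the number of quantifiers needed to define Boolean functions. *arXiv:2407.00688 (2024).*

[4] Case, J., and C.H. Smith, Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science 25 (1983), 193–220.*

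[5] Chandra, A., and D. Harel, Structure and complexity of relational queries. *Journal of Computer and System Sciences 25 (1982), 99–128.*

[6] Cooper, D.C., Theorem proving in arithmetic without multiplication. *Machine Intelligence 7 (1972), 91–99.*

[7] Gasarch, W.I., and G.R. Hird, Automata techniques for query inference machines. *Annals of Pure and Applied Logic 117 (2002), 169–201.*

[8] Gasarch, W.I., Kinber, E.B., Pleszkoch, M.G., Smith, C.H., and T. Zeugmann, Learning via queries with teams and anomalies. *Fundamenta Informaticae 23 (1995), 67–89.*

[9] Gasarch, W.I., and A.C.Y. Lee, Inferring answers to queries. *Proc. Tenth Conference on Computational Learning Theory (1997), 275–284.*

[10] Gasarch, W.I., Pleszkoch, M.G., and R. Solovay, Learning via queries in [+,<]. *Journal of Symbolic Logic 57 (1992), 53–81.*

[11] Gasarch, W.I., and C.H. Smith, Learning via queries. *Journal of the ACM 39 (1992), 649–674.*

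[12] He, Y., On the strictness of the quantifier structure hierarchy in first-order logic. *arXiv:1409.7488 (2014).*

[13] Keisler, H.J., and W. Walkoe, Jr., The diversity of quantifier prefixes. *Journal of Symbolic Logic 38 (1973), 79–85.*

[14] Kinber, E.B., and T. Zeugmann, Refined query inference. *In Analogical and Inductive Inference (K.P. Jantke, Ed.), Lecture Notes in Artificial Intelligence 397 (1989), 148–160.*

[15] Rosen, E., On the first-order prefix hierarchy. *Notre Dame Journal of Formal Logic 46 (2005), 147–164.*

[16] Rosenstein, J.G., *Linear Orderings.* (Academic Press, New York 1982).

[17] Smith, C.H., The power of pluralism for automatic program synthesis. *Journal of the ACM 29 (1982), 1144–1165.*

[18] Stephan, F., Learning via queries and oracles. *Annals of Pure and Applied Logic 94 (1998), 273–296.*

[19] Straubing, H., *Finite Automata, Formal Logic, and Circuit Complexity.* (Birkhäuser, Boston 1994).
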